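\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\independent}{\perp\!\!\!\!\perp}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Restricted Mean Event-Free
Survival under Left Truncation and Component-Wise Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many cohort studies, participants enter some time after an index event,
deaths are dated exactly, and a nonfatal event can be detected only at visits.
For such data, Lu et al.\ (2026) estimate the restricted mean event-free
survival time by integrating the product of a product-limit estimator and a
kernel estimator. Their main theorem states that this integral is asymptotically
linear and normal at the root-$n$ rate. We give a short, self-contained proof.
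An exact identity leaves three remainders, and each is controlled by second
moments. The proof needs no uniform convergence rate for the kernel estimator
and no representation theorem for the product-limit estimator. It covers the
whole bandwidth range, signed boundary kernels, and every restriction time, and
it allows an unbounded number of visits per participant.
\end{abstract}

\section{Introduction}

Event-free survival (EFS) is the time for which a patient stays alive and free
of a given nonfatal event. When death is followed continuously and the nonfatal
event is checked only at visits, the endpoint is said to be component-wise
censored. The EFS probability can still be estimated, because it is the
probability of being alive multiplied by the probability that a survivor is
event-free. The first factor has a product-limit estimator, and the second can
be estimated by smoothing the visit records.

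\citet{sun2017} developed this construction for a marker process stopped by a
terminal event, and \citet{eaton2022} applied it to component-wise censoring.
\citet{lu2026} extended it to delayed entry. Their Theorem~1 shows that the area
under the estimated curve converges at the root-$n$ rate, although the curve
itself converges more slowly. Their proof modifies three lemmas and the proof of
Theorem~3.1 of \citet{sun2017}, and it imports the independent and identically
distributed (i.i.d.) representation of the product-limit estimator from
\citet{gijbels1993}. This is the only earlier proof that we know of, and we rely
on \citet{lu2026} for its description. Related results use comparable machinery.
\citet{newey1994} and \citet{neweymcfadden1994} linearize functionals of kernel
estimators by means of convergence rates in the supremum norm, and
\citet{delyon2016} analyze kernel denominators through degenerate
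$U$-statistics.

In this paper, we prove the theorem directly. Two observations keep the argument
short. First, the survival estimator and the kernel denominator can be kept
together as one random weight. This gives an exact formula for the error, so
neither factor of the estimator needs its own expansion. Second, a participant's
contribution to any visit average is a sum of one vector per visit, which gives
a one-line variance bound. In $L^2$, this bound controls the kernel errors.
Applied to a histogram, the same bound keeps the kernel denominator away from
zero. Apart from elementary analysis, we use only the Glivenko--Cantelli
theorem, the central limit theorem, and the variance formula for counting
process martingales.

Several ingredients are classical. The martingale identity for the product-limit
estimator and its use for means come from \citet{gill1980,gill1983}; see
\citet{keiding1990} for truncated data. The treatment of the smoothed linear
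term by dominated convergence follows \citet[Section~8]{neweymcfadden1994}.
Bounding a remainder by a product of $L^2$ errors is common in semiparametric
theory \citep[e.g.,][]{chernozhukov2018}. Uniform consistency of density
estimators when $nh^2\to\infty$ goes back to \citet{parzen1962}, and
step-function approximation is a standard tool for such results
\citep[e.g.,][]{devroye1980}.

\section{Methods}

\subsection{Event times and visit schedule}\label{s:model}

We use the model of \citet[Section~2.2]{lu2026}, with time measured from the
index event. In the population, $D^0$ is the death time, $L^0\ge0$ is the entry
time, and $Y^0(u)\in\{0,1\}$ indicates freedom from the nonfatal event at time
$u$. A sampled triple $(D,L,Y)$ has the law of $(D^0,L^0,Y^0)$ given $D^0>L^0$.
Each participant also has a censoring time $C\ge L$ and a counting process $N^*$
of potential visits. The model assumes that
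\begin{equation}\label{eq:model}
 L^0\independent(D^0,Y^0),\qquad (C,N^*)\independent(D,Y)\mid L .
\end{equation}
Since the second relation is conditional on $L$, it is the same whether $C$ and
$N^*$ are timed from the index event, as here, or from study entry.

Put $X=\min(D,C)$. The at-risk indicator, the observed visits, and the observed
death are
\[
 R(u)=I(L\le u\le X),\qquad dN(u)=R(u)\,dN^*(u),\qquad
 N^D(u)=I(D\le u,\ D\le C).
\]
The value $Y(u)$ is seen only at the jumps of $N$. We observe $n$ i.i.d.\
participants, indexed by $i$, on a finite interval $[0,\tau]$. A bar denotes an
average over participants. Define $\pi$, $\lambda$, and $\xi$ by
\[
 \pi(u)=E\,R(u),\qquad \lambda(u)\,du=E\,dN(u),\qquad
 \xi(u)\,du=E\{Y(u)\,dN(u)\}.
\]

\subsection{Estimators}

Let $S(u)=P(D^0\ge u)$ and $r(u)=E\{Y^0(u)\mid D^0\ge u\}$. The restricted mean
event-free survival time and its estimator are
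\[
 \mu(t)=\int_0^t S(u)r(u)\,du,\qquad
 \hat\mu(t)=\int_0^t\hat S(u)\hat r(u)\,du .
\]
Here $\hat S$ is the product-limit estimator for delayed entry \citep{tsai1987},
\[
 \hat S(u)=\prod_{s<u}\left\{1-\frac{\Delta\bar N^D(s)}{\bar R(s)}\right\}
 \in[0,1],
\]
where the product runs over observed death times and $\Delta$ denotes a jump.
The second factor is $\hat r=\hat\xi/\hat\lambda$, where
\[
 \hat\lambda(u)=\frac1n\sum_{i=1}^n\int_0^\tau k(u,s)\,dN_i(s),\qquad
 \hat\xi(u)=\frac1n\sum_{i=1}^n\int_0^\tau k(u,s)Y_i(s)\,dN_i(s),
\]
and $k(u,s)=h^{-1}K_{h,u}\{(u-s)/h\}$ for a bandwidth $h=h_n$. The kernel
$K_{h,u}$ equals a fixed kernel $K$ for $u\in[h,\tau-h]$. Near the endpoints it
is a boundary kernel \citep{muller1991}, which may take negative values. We show
below that $\hat\lambda$ is bounded away from zero with probability tending to
one, so the convention for a zero denominator does not matter.

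\section{Large Sample Properties}

Write $\Lambda$ for the cumulative hazard of $D^0$, and let
$M_i(u)=N_i^D(u)-\int_0^uR_i\,d\Lambda$.

\begin{theorem}\label{thm}
Assume the model of Section~\ref{s:model} and conditions (C1) to (C5) in
Appendix~\ref{a:cond}. For every fixed $t\in[0,\tau]$,
\[
 n^{1/2}\{\hat\mu(t)-\mu(t)\}=n^{-1/2}\sum_{i=1}^n\Psi_i(t)+o_p(1),
\]
where
\[
 \Psi_i(t)=\int_0^t\frac{\mu(u)-\mu(t)}{\pi(u)}\,dM_i(u)
 +\int_0^t\frac{S(u)\{Y_i(u)-r(u)\}}{\lambda(u)}\,dN_i(u).
\]
The $\Psi_i(t)$ are i.i.d.\ with mean zero and finite variance, and the limiting
distribution of $n^{1/2}\{\hat\mu(t)-\mu(t)\}$ is $N(0,E[\Psi_1(t)^2])$.
\end{theorem}

This is Theorem~1 of \citet{lu2026}: expanding the two numerators gives the four
terms of their influence function. The proof is in Appendix~\ref{a:proof}. It
rests on the identity
\begin{equation}\label{eq:key}
 \hat\mu(t)-\mu(t)
 =\int_0^t\{\mu(u)-\mu(t)\}\frac{\hat S(u)}{S(u)\bar R(u)}\,d\bar M(u)
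 +\int_0^t\frac{\hat S(u)}{\hat\lambda(u)}\,e(u)\,du,
 \qquad e=\hat\xi-r\hat\lambda,
\end{equation}
which is exact when the denominators stay away from zero. Both $\bar M$ and $e$
are already i.i.d.\ averages. It remains to replace the two random weights by
their limits and to remove the smoothing from $e$.

\section{Discussion}\label{s:discuss}

The proof shows what each bandwidth restriction does. The condition $nh^4\to0$
makes the smoothing bias negligible. The condition $nh^2\to\infty$ makes the
integrated variance $o(n^{-1/2})$, and it leaves room for histogram bins much
wider than $n^{-1/2}$ and much narrower than $h$. The visits of one participant
may depend on each other in any way. Only the second moment of their number is
used, so Poisson visit schedules are covered.

Two of our conditions spell out points that the list of assumptions in
\citet{lu2026} leaves implicit. The theorem is false if either is dropped. In
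both examples below, $L=0$ and $C$ is a constant larger than $\tau$.

The first point is that the death time has no atoms. Let $t=\tau=2$ and
$Y\equiv1$, and let $D^0$ equal $1$ or $3$ with equal probability. Schedule one
independent visit, with density $1/3$ on $[0,1]$ and $2/3$ on $(1,2]$, so that
$\lambda=\xi=1/3$. With probability tending to one, $\hat\mu(2)$ is the sample
mean of $\min(D_i,2)$, a variable with variance $1/4$. However,
$\Psi_i(2)=-\{I(D_i=1)-1/2\}/2$ has variance $1/16$.

The second point concerns the number of visits. Their assumption (A2) bounds the
process whose rate is $\lambda$, which is $N$, although the formula printed
there is the at-risk indicator. Some such restriction on $N$ is needed. Let
$D^0>\tau$, let $Y$ be a fair Bernoulli variable that is constant in time, and
let $N^*$ be an independent Poisson process whose random rate has mean one and
infinite variance. Then $|\Psi_i(t)|=N_i(t)/2$ has no second moment for $t>0$.

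Like the original theorem, ours concerns a fixed restriction time and a
deterministic bandwidth. We do not address convergence as a process in $t$, or
the pointwise limit of the EFS curve in Theorem~2 of \citet{lu2026}.

\appendix
\section*{Appendix}

\section{Regularity Conditions}\label{a:cond}

Write $\osc_Jf=\sup_Jf-\inf_Jf$.

\begin{itemize}
\item[(C1)] $\inf_{[0,\tau]}\pi>0$, and $D^0$ has no atoms in $[0,\tau]$.

\item[(C2)] $E\{N(\tau)^2\}<\infty$. On $[0,\tau]$, the rate $\lambda$ is
positive and has a bounded second derivative.

\item[(C3)] $\xi$ has a bounded second derivative on $[0,\tau]$.

\item[(C4)] For every $u\in[0,\tau]$,
\[
 \int_0^\tau k(u,s)\,ds=1,\qquad \int_0^\tau(s-u)k(u,s)\,ds=0 .
\]
The kernels $K_{h,u}(x)$ are measurable in $(u,x)$, vanish for $|x|>1$, and are
uniformly bounded and uniformly Riemann integrable. The last property means that
$\eta\sum_j\osc_{J_j}K_{h,u}\le\omega(\eta)$ for all disjoint intervals $J_j$ of
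length $\eta$, where $\omega$ does not depend on $(h,u)$ and $\omega(\eta)\to0$
as $\eta\to0$.

\item[(C5)] $nh^2\to\infty$ and $nh^4\to0$.
\end{itemize}

These conditions correspond to (A1) to (A5) of \citet{lu2026}, read as explained
in Section~\ref{s:discuss}. We do not need the independence clauses that their
(A1) and (A2) add to \eqref{eq:model}, and (C2) weakens boundedness to a second
moment. The two equations in (C4) are their (A4). The rest of (C4) describes the
kernels that define their estimator. It holds for any Riemann integrable $K$ on
$[-1,1]$ combined with boundary kernels of uniformly bounded variation, such as
the polynomial kernels of \citet{muller1991}. Finally, (C5) includes their range
$h\asymp n^{-\nu}$, $1/4<\nu<1/2$.

\section{Proof of Theorem \ref{thm}}\label{a:proof}

We write $a\lesssim b$ if $a$ is at most $b$ times a constant that depends only
on the model and the kernels. The norm $\|\cdot\|$ is that of $L^2[0,\tau]$
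unless stated otherwise. Fix $c>0$ such that $\pi\ge2c$ and $\lambda\ge2c$ on
$[0,\tau]$. By (C1), $S(\tau)>0$, and $\Lambda=-\log S$ is finite and continuous
on $[0,\tau]$.

\subsection{Two consequences of the sampling model}

Let $W=(L,C,N^*)$. By \eqref{eq:model}, the law of $(D,Y)$ given $W$ is that of
$(D^0,Y^0)$ given $D^0>l$, evaluated at $l=L$. Hence
$E[\{Y(u)-r(u)\}I(D\ge u)\mid W]=0$ for $L\le u\le\tau$. Summing over the
potential visits in $[L,C]$, which are determined by $W$, gives
\begin{equation}\label{eq:center}
 E\int_0^\tau f(u)\{Y(u)-r(u)\}\,dN(u)=0
\end{equation}
for every bounded measurable $f$. Thus $\xi=r\lambda$ almost everywhere. Since
$N$ has a rate, it almost surely has no jump in a given Lebesgue null set. We
may therefore take $r=\xi/\lambda$ everywhere without changing $\mu$ or, almost
surely, $\Psi_i$. Then $r$ is continuous, with values in $[0,1]$.

Next we recall the variance formula for counting process martingales
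\citep[Chapter~II]{andersen1993}. Let $D_1,\dots,D_n$ be independent positive
times whose cumulative hazards $A_i$ are finite and continuous on $[0,\tau]$.
Let $G_i$ be bounded and predictable for the filtration generated by all the
processes $I(D_j\le\cdot)$. Then
\[
 \sum_i\int_0^\tau G_i(u)\{dI(D_i\le u)-I(D_i\ge u)\,dA_i(u)\}
\]
has mean zero and variance $\sum_iE\int_0^\tau G_i(u)^2I(D_i\ge u)\,dA_i(u)$.
Apply this conditionally on $W_1,\dots,W_n$, with
$dA_i(u)=I(u\ge L_i)\,d\Lambda(u)$ and $G_i(u)=G(u)I(u\le C_i)$. For any bounded
$G$ that is predictable given the $W_i$, we obtain
\begin{equation}\label{eq:mart}
 E\int_0^\tau G\,d\bar M=0,\qquad
 E\left(\int_0^\tau G\,d\bar M\right)^2
 \le\frac1n\int_0^\tau E\{G(u)^2\}\,d\Lambda(u).
\end{equation}
By \eqref{eq:center}, \eqref{eq:mart}, and (C2), $\Psi_i(t)$ has mean zero and
finite variance.

\subsection{One variance bound, used twice}

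Let $V_i=\int_0^\tau\phi_i(s)\,dN_i(s)$ be i.i.d., where each $\phi_i(s)$ is a
vector of norm at most $b$ in $L^2[0,\tau]$ or in a Euclidean space. The
triangle inequality gives $\|V_i\|\le bN_i(\tau)$, so
\begin{equation}\label{eq:var}
 E\|\bar V-E\bar V\|^2\le n^{-1}E\|V_1\|^2\lesssim b^2/n .
\end{equation}

\paragraph{The kernel errors.}
Taylor's formula and (C2) to (C4) give $E\hat\lambda=\lambda+O(h^2)$ and
$E\hat\xi=\xi+O(h^2)$, uniformly on $[0,\tau]$. Therefore $Ee=O(h^2)$ uniformly.
Apply \eqref{eq:var} with $\phi_i(s)=k(\cdot,s)$ and with
$\phi_i(s)=k(\cdot,s)\{Y_i(s)-r(\cdot)\}$. In both cases $b^2\lesssim1/h$,
because $|k(u,s)|\lesssim h^{-1}I(|u-s|\le h)$. By (C5),
\begin{equation}\label{eq:L2}
 E\|\hat\lambda-\lambda\|^2+E\|e\|^2\lesssim(nh)^{-1}+h^4=o(n^{-1/2}).
\end{equation}

\paragraph{The denominators.}
Partition $[0,\tau]$ into $m=\lceil n^{1/4}h^{-1/2}\rceil$ intervals $B_j$ of
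length $\delta=\tau/m$. By (C5), $\delta/h\to0$ and $n\delta^2\to\infty$. Let
$\tilde\lambda$ be the histogram that equals $\bar N(B_j)/\delta$ on $B_j$.
Apply \eqref{eq:var} in $\mathbb R^m$, taking $\phi_i(s)$ to be $\delta^{-1}$
times the $j$th unit vector for $s\in B_j$. The Euclidean norm bounds every
coordinate, so
$E\sup|\tilde\lambda-E\tilde\lambda|^2\lesssim(n\delta^2)^{-1}\to0$. Since
$\lambda$ is uniformly continuous,
$\varepsilon=\sup|\tilde\lambda-\lambda|=o_p(1)$.

The measures $d\bar N(s)$ and $\tilde\lambda(s)\,ds$ give each $B_j$ the same
mass $\bar N(B_j)\lesssim(1+\varepsilon)\delta$. Hence, for all $u$ at once,
\begin{align*}
 |\hat\lambda(u)-E\hat\lambda(u)|
 &\le\sum_j\bar N(B_j)\osc_{B_j}k(u,\cdot)
   +\int_0^\tau|k(u,s)|\,|\tilde\lambda(s)-\lambda(s)|\,ds\\
 &\lesssim(1+\varepsilon)\,\omega(\delta/h)+\varepsilon=o_p(1).
\end{align*}
Also, $R(u)=I(L\le u)-I(X<u)$, so $\sup|\bar R-\pi|\to0$ almost surely by the
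Glivenko--Cantelli theorem. Thus there are events $\Omega_n$, with
$P(\Omega_n)\to1$, on which $\hat\lambda\ge c$ and $\bar R\ge c$ throughout
$[0,\tau]$.

\subsection{The exact identity}

Define
\[
 g(u)=\mu(u)-\mu(t),\qquad
 H(u)=\frac{\hat S(u)}{S(u)\max\{\bar R(u),c\}},\qquad
 Q(u)=\int_{[0,u)}H\,d\bar M .
\]
The process $H$ is bounded by $1/\{cS(\tau)\}$. It is predictable given the
$W_i$, because $\hat S(u)$ and $I(D_i\ge u)$ are adapted and left-continuous,
and $I(L_i\le u\le C_i)$ is determined by $W_i$. By \eqref{eq:mart},
\begin{equation}\label{eq:Q}
 E\{Q(u)^2\}\lesssim1/n,\qquad 0\le u\le\tau .
\end{equation}

The step function $\hat S$ starts at one and has jumps
$-\hat S\,\Delta\bar N^D/\bar R$. The function $1/S$ is continuous, with
$d(1/S)=d\Lambda/S$. On $\Omega_n$, the product rule therefore gives
\begin{equation}\label{eq:ratio}
 \frac{\hat S(u)}{S(u)}-1
 =\int_{[0,u)}\frac{\hat S}{S}\left(d\Lambda-\frac{d\bar N^D}{\bar R}\right)
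 =-Q(u).
\end{equation}
It follows that, on $\Omega_n$,
\[
 \hat S\hat r-Sr=(\hat S-S)r+\hat S(\hat r-r)=-SrQ+(\hat S/\hat\lambda)e .
\]
Integrate over $[0,t]$. By Fubini's theorem,
$-\int_0^tSrQ\,du=\int_0^tgH\,d\bar M$, which proves \eqref{eq:key}.

\subsection{The three remainders}

Let $w=I_{[0,t]}S/\lambda$, and let $U_i=\int_0^\tau w\,(Y_i-r)\,dN_i$ be the
second term of $\Psi_i(t)$. By \eqref{eq:key}, on $\Omega_n$,
\[
 \hat\mu(t)-\mu(t)-\bar\Psi(t)
 =\underbrace{\int_0^tg\Bigl(H-\frac1\pi\Bigr)d\bar M}_{T_1}
 +\underbrace{\int_0^t\Bigl(\frac{\hat S}{\hat\lambda}
     -\frac S\lambda\Bigr)e\,du}_{T_2}
 +\underbrace{\int_0^\tau we\,du-\bar U}_{T_3}.
\]
We show that each term is $o_p(n^{-1/2})$.

\paragraph{The term $T_1$.}
Fix $u$. By \eqref{eq:Q} and \eqref{eq:ratio}, $\hat S(u)\to S(u)$ in
probability, so $H(u)\to1/\pi(u)$ in probability. Since $H$ and $1/\pi$ are
uniformly bounded, \eqref{eq:mart} and bounded convergence give
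\[
 nE(T_1^2)\le\int_0^tg(u)^2\,E\bigl[\{H(u)-1/\pi(u)\}^2\bigr]\,d\Lambda(u)\to0 .
\]

\paragraph{The term $T_2$.}
On $\Omega_n$, \eqref{eq:ratio} gives
$|\hat S/\hat\lambda-S/\lambda|\lesssim|Q|+|\hat\lambda-\lambda|$. By the
Cauchy--Schwarz inequality,
\[
 |T_2|\lesssim\bigl(\|Q\|+\|\hat\lambda-\lambda\|\bigr)\|e\|
 \qquad\text{on }\Omega_n .
\]
All three norms are $o_p(n^{-1/4})$ by \eqref{eq:L2} and \eqref{eq:Q}.

\paragraph{The term $T_3$.}
This term is the average of the i.i.d.\ variables $U_{i,h}-U_i$, where
\[
 U_{i,h}=\int_0^\tau\left[\int_0^\tau k(u,s)w(u)\{Y_i(s)-r(u)\}\,du\right]
 dN_i(s).
\]
The expression in brackets is uniformly bounded. For $s\notin\{0,t,\tau\}$ and
$2h<\min(s,\tau-s)$, it involves only the interior kernel and equals
\[
 \int_{-1}^1K(x)\,w(s+hx)\{Y_i(s)-r(s+hx)\}\,dx .
\]
This tends to $w(s)\{Y_i(s)-r(s)\}$, because $\int K=1$ and both $w$ and $r$ are
continuous at $s$. Almost surely, participant $i$ has finitely many visits and
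none at $0$, $t$, or $\tau$, so $U_{i,h}\to U_i$. Since
$|U_{i,h}-U_i|\lesssim N_i(\tau)$, dominated convergence gives
$E\{(U_{1,h}-U_1)^2\}\to0$. Moreover, $EU_i=0$ by \eqref{eq:center}, so
$ET_3=\int_0^\tau w\,Ee\,du=O(h^2)$. Therefore
\[
 nE(T_3^2)\le E\{(U_{1,h}-U_1)^2\}+O(nh^4)\to0 .
\]

Since $P(\Omega_n)\to1$, we have shown that
$\hat\mu(t)-\mu(t)=\bar\Psi(t)+o_p(n^{-1/2})$. The central limit theorem for the
i.i.d.\ variables $\Psi_i(t)$ gives the normal limit. \hfill$\square$

\end{document}
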